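# Learned Sum-of-Squares Certificates Need Nearly Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as GloptiNets bound a function from below with a sum of squares whose features are trained on that function. We prove that no training procedure removes the curse of dimensionality from such certificates. Take a random sparse cubic polynomial in $d$ variables, scaled so that the trivial lower bound is $-1$. Its minimum is at least $-\varepsilon$, yet certifying more than $-1+\varepsilon$ requires $\exp(\Omega(d/\log^2 d))$ features, while $2^d$ features certify the exact minimum. The bound is unconditional and holds for every product kernel, all anchors and all weights. The features may even be products of arbitrary functions of $\Omega(d)$ variables each, grouped after seeing the polynomial. The result extends to tensor trains, tree tensor networks, domain splitting and two-layer neural networks. The proof rests on a dimension-free lemma: weak noise brings every bounded positive semidefinite function within $e^{-s}$ of a sum of squares of degree $O(s\log^2s)$.

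## 1 Introduction

Let $f$ be a real function on the torus $\mathbb T^d$, with minimum $f_\star$, and write $\|u\|_F=\sum_\omega|\hat u_\omega|$. Every constant $c$ and every function $g\ge0$ give the certificate

$$f_\star\ \ge\ \operatorname{val}(c,g):=c-\|f-c-g\|_F. \tag{1}$$

This bound is due to Woodworth, Bach and Rudi [14]. In GloptiNets, Beugnot, Mairal and Rudi [2] take $g=\|R\varphi\|^2$ with features $\varphi_i=K(\cdot,z_i)$, and train both the weights $R$ and the anchors $z_i$ on $f$. In dimensions 3 and 4, they certify polynomials on which a solver for Lasserre's hierarchy runs out of memory.

The central question left by this approach is whether features fitted to the instance keep certificates small as $d$ grows. Known lower bounds do not answer it. They either *(a)* fix the features before the instance is revealed, or *(b)* require the features to be monomials. The distinction matters, since polynomially many learned features can prove bounds that Lasserre's hierarchy misses even at linear order (Remark 2).

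We answer the question in the negative. The results are the following.

- On random cubic polynomials, no learned model with $\exp(o(d/\log^2d))$ features improves the trivial bound by a constant (Theorem 1). The same holds for several richer architectures (Appendix A).
- This follows from a general transfer principle (Theorem 2). A pseudo-expectation that is uniform on blocks of variables extends, after weak noise, to one functional that is almost non-negative on all small separable models at once, whatever their degree.
- The main tool is a low-degree factorization of noisy matrix-valued functions with exponentially small error (Lemma 1).
- For every smooth objective, whatever GloptiNets verifies with $m$ anchors and $N$ sampled frequencies is matched, up to $\varepsilon$, by a semidefinite program of order $O_f(\varepsilon^{-1}\log(mN))$ (Theorem 3).

### 1.1 Previous work

**Polynomial SoS.** Grigoriev [3] and Schoenebeck [12] proved that Lasserre's hierarchy [6] needs linear order on parity systems. Section 5 adapts their pseudo-expectation. Atserias and Hakoniemi [1] proved lower bounds on the number of monomials in the $0/1$ encoding, and Sokolov [13] did so in the $\pm1$ encoding. Both kinds of monomials are special cases of the features below. Those papers also treat refutations with multipliers, which we do not.

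**Semidefinite formulations.** Lee, Raghavendra and Steurer [7] introduced the strategy of converting a small positive semidefinite factorization into low-degree squares. Exponential bounds for constraint satisfaction problems were recently obtained by Kothari and Lin [4] and in [5], which also uses weak noise. These results concern a single relaxation serving a whole family of instances. Read as rank bounds, they constrain one prescribed bipartition of the variables. Here there is a single instance, the model chooses its own partition, and a residual is allowed. We follow the broad strategy of [7], but use no result from these papers.

**Kernel SoS.** The models were introduced in [9]. Convergence rates for global optimization were proved in [11, 14], with constants that may be exponential in $d$. We know of no earlier lower bound for (1) with trained anchors.

## 2 Certificates with learned features

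### 2.1 Models and main result

**Definition 1 (Separable model).** Given a partition of $[d]$ into blocks, a *block product* is a function $\prod_B\varphi_B(z_B)$, where the $\varphi_B$ are arbitrary continuous complex functions. A *$\delta$-separable model of size $m$* is a function $g=\|R\varphi\|^2$. Here $R$ is any matrix, and $\varphi_1,\dots,\varphi_m$ are block products for a common partition whose blocks have at most $\delta d$ elements.

A GloptiNet with $m$ anchors is such a model, with singleton blocks.

**Definition 2 (Random cubic polynomial).** For an integer $\Delta$, let $M=\Delta d$. Draw independent uniform triples $V_1,\dots,V_M\subset[d]$ and independent uniform signs $\sigma_1,\dots,\sigma_M$. Set

$$f(z)=\frac1M\sum_{e=1}^M\sigma_e\prod_{l\in V_e}\cos2\pi z_l .$$

Since $\|f\|_F\le1$, the model $g=0$ certifies $f_\star\ge-1$.

**Theorem 1 (Lower bound for learned certificates).** *Let $\varepsilon\in(0,1)$ and $\Delta\ge480/\varepsilon^2$. There are $\delta,\gamma>0$ such that the following holds with probability tending to $1$ as $d\to\infty$. The random cubic polynomial satisfies $f_\star\ge-\varepsilon$, and*

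$$\operatorname{val}(c,g)\le-1+\varepsilon$$

*for every $c\in\mathbb R$ and every $\delta$-separable model $g$ of size at most $\exp(\gamma d/\log^2d)$.*

The partition, the features and the weights may all depend on $f$. The proof occupies Sections 3–5.

**Remark 1 (Sharpness and scope).** Put $x_l=\cos2\pi z_l$ and view $f$ as a multilinear polynomial in $x$. Then

$$f-f_\star=\sum_{y\in\{\pm1\}^d}(f(y)-f_\star)\prod_l\frac{1+y_lx_l}{2},$$

which is a model of size $2^d$. So the exponent in Theorem 1 is optimal up to $\log^2d$. The same substitution gives the theorem on $[-1,1]^d$ with Chebyshev coefficients.

The instances also have small Hilbert norm. For the Bessel kernel of [2] with parameter $1/d$, each frequency of $f$ has weight at least $e^{-1}(2d)^{-3}$. The RKHS norm of $f$ is therefore at most $5d^{3/2}$.

### 2.2 Reduction to the discrete cube

We restrict to $z\in\{0,\frac12\}^d$, that is, to $x\in\{\pm1\}^d$. Each Fourier mode becomes a character $\chi_U(x)=\prod_{l\in U}x_l$, so restriction does not increase the $F$-norm. Until Section 6, functions live on this cube, and $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform probability. We write $q^{\le k}$ and $q^{>k}$ for the parts of $q$ of degree at most $k$ and above $k$.

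The noise operator $T_\tau$ multiplies $\chi_U$ by $e^{-\tau|U|}$. Equivalently, it resamples each coordinate with probability $1-e^{-\tau}$. It is an average of sign changes of the variables. Hence it contracts the $L^p$-norms and the $F$-norm, preserves the semidefinite order, and preserves sums of squares of a given degree.

A *pseudo-expectation of order $D$* is a real linear functional $L$ on functions of degree at most $2D$ such that $L(1)=1$ and $L(q^2)\ge0$ whenever $\deg q\le D$. We extend it complex-linearly. It is *uniform on $B$* if $L(\chi_U)=0$ for every non-empty $U\subset B$.

## 3 From noise to low-degree squares

**Lemma 1 (Smoothing).** *Let $\eta\in(0,1]$, let $s\ge1$ be a power of two, and put $\theta=16s\log_2^2(8s)$. Let $u$ be an $r\times r$ matrix-valued function on a cube of any dimension, with $0\preceq u\preceq\mathrm{Id}$. Then*

$$T_\eta u=G+E,\qquad E\succeq0,\qquad \mathbb E\operatorname{tr}E\le3re^{-s},$$

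*where $G=\sum_b bb^*$ for a finite family of $\mathbb C^r$-valued functions $b$ satisfying*

$$\sum_b\|b^{>k}\|_2^2\le3r\,e^{\theta-\eta k/5}\qquad\text{for all }k\ge0.$$

The square root of $u$ may have high degree. Noise reveals a sample of the variables in each of its monomials, and we use that sample to test the degree. Each part that fails the test is four times smaller than $u$, and we restart it from its own square root. Restarts are a classical way to remove heavy tails from randomized algorithms [8].

*Proof.* For $u\succeq0$, let $A(u)=\max_x\|u(x)\|_{\rm op}$ and $\mu(u)=\mathbb E\operatorname{tr}u/r$. Note that $\mu\le A$. Define $i_*$ by $2^{i_*}=4s$, and set

$$\tau_i=\frac{2^i\eta}{8s},\qquad\theta_i=4(i+1)^22^i\qquad(0\le i\le i_*).$$

Then $\tau_{i_*}=\eta/2$ and $\theta_{i_*}=\theta$.

**One attempt.** Take any $u\succeq0$ and let $v=u^{1/2}$ pointwise. For sets of coordinates $S\subset J$, put

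$$v_{J,S}=\sum_{U:\,U\cap J=S}\hat v_U\,\chi_{U\setminus S}.$$

By Parseval's identity, averaging $u=vv^*$ over the coordinates in $J$ gives $\sum_{S\subset J}v_{J,S}v_{J,S}^*$.

Give each coordinate an independent exponential clock of rate one. Let $J_i$ be the set of clocks that have rung by time $\tau_i$. A set $U$ *fails at step $i$* if $i$ is the first index with $|U\cap J_i|\ge\theta_i$. It *passes* if there is no such index. Failing at step $i$ depends only on $J_0,\dots,J_i$ and $U\cap J_i$. With expectations over the clocks, define

$$u_i=\mathbb E\!\!\sum_{\substack{S\subset J_i\\ S\text{ fails at }i}}\!\!v_{J_i,S}v_{J_i,S}^*,\qquad u_{\rm pass}=\mathbb E\!\!\sum_{\substack{S\subset J_{i_*}\\ S\text{ passes}}}\!\!v_{J_{i_*},S}v_{J_{i_*},S}^* .$$

The clocks are memoryless. So applying $T_{\eta/2-\tau_i}$ to $v_{J_i,S}v_{J_i,S}^*$ gives the conditional expectation of the sum of the terms $v_{J_{i_*},S'}v_{J_{i_*},S'}^*$ with $S'\cap J_i=S$. Therefore

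$$T_{\eta/2}u=u_{\rm pass}+\sum_{i=0}^{i_*}T_{\eta/2-\tau_i}u_i. \tag{2}$$

**The failed parts.** A failing set $S$ is non-empty. Thus $v_{J_i,S}$ is unchanged when $v$ is replaced by $v'=v-\frac12\sqrt{A(u)}\,\mathrm{Id}$. This gives $u_i\preceq T_{\tau_i}(v'v'^*)$, and hence

$$A(u_i)\le A(u)/4. \tag{3}$$

By Parseval's identity, $\mu(u_i)\le p_i\,\mu(u)$, where $p_i=\max_U\mathbb P(U\text{ fails at }i)$.

Let $i\ge1$. Given $U\cap J_i$, its elements lie in $J_{i-1}$ independently, each with probability at least $\frac12$. Since $\theta_i/2-\theta_{i-1}=2(2i+1)2^i$, Hoeffding's inequality gives

$$p_i\le\mathbb P\big(\mathrm{Bin}(\theta_i,\tfrac12)<\theta_{i-1}\big)\le\exp\Big(-2^{i+1}\frac{(2i+1)^2}{(i+1)^2}\Big)\le e^{-4\cdot2^i}.$$

Put $\Phi=\sqrt{A\mu}\ge\mu$. Combining this estimate with (3) and $p_0\le1$,

$$\sum_i\Phi(u_i)\,e^{\tau_i/(4\tau_0)}\le\frac{\Phi(u)}2\Big(e^{1/4}+\sum_{i\ge1}e^{-\frac74 2^i}\Big)\le\frac23\Phi(u). \tag{4}$$

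**The passing part.** If $|U|>k$, then

$$\mathbb P(U\text{ passes})\le e^\theta\,\mathbb E e^{-|U\cap J_{i_*}|}\le e^{\theta-(1-e^{-1})(1-e^{-\eta/2})k}\le e^{\theta-\eta k/5}.$$

Write $u_{\rm pass}=\sum bb^*$, where $b$ ranges over the columns of the passing $v_{J_{i_*},S}$, weighted by square roots of probabilities. The family is finite, because only the sets $J_i$ matter. By Parseval's identity,

$$\sum_b\|b^{>k}\|_2^2\le r\mu(u)\,e^{\theta-\eta k/5}. \tag{5}$$

Further noise preserves (5), since it averages over sign changes.

**Restarts.** Build a tree whose nodes are pairs $(w,\tau)$, with root $(u,0)$. If $\tau\le\eta/2$, make one attempt on $w$ and create the children $(w_i,\tau+\tau_i)$. Otherwise the node is a leaf. The tree is finite and all times are at most $\eta$. By (2), $T_\eta u=G+E$ with

$$G=\sum_{\text{internal }(w,\tau)}T_{\eta/2-\tau}w_{\rm pass},\qquad E=\sum_{\text{leaves }(w,\tau)}T_{\eta-\tau}w.$$

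By (4), the sum of $\Phi(w)e^{\tau/(4\tau_0)}$ over all nodes is at most $\sum_{j\ge0}(2/3)^j=3$. At a leaf, $\tau/(4\tau_0)>s$, which gives the bound on $E$. Also $\sum\mu(w)\le3$, so (5) gives the bound on $G$. ∎

## 4 Extending pseudo-expectations to separable models

**Theorem 2 (Transfer).** *For every integer $t\ge1$ and $\eta\in(0,1]$ there is $\gamma_0>0$ such that the following holds for all large $n$, with $Z=\exp(\gamma_0n/\log^2n)$. Let $B_1,\dots,B_t$ be a partition into blocks of size at most $n$. Let $L$ be a pseudo-expectation of order $3n$ that is uniform on each block. Then there is a linear functional $\Lambda$ on all functions on the cube such that:*

1. *$\Lambda(\chi_U)\in[-1,1]$ for all $U$, and $\Lambda(\chi_U)=e^{-2\eta|U|}L(\chi_U)$ when $|U|\le\gamma_0n$;*
2. *$\Lambda(|h|^2)\ge-\|h\|_\infty^2/Z$ for every linear combination $h$ of at most $Z$ block products.*

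Lemma 1 controls errors under the uniform distribution, but a pseudo-expectation can amplify such errors exponentially. We first show that it does not do so on block products.

### 4.1 The functional

Let $H(\lambda)=\lambda\log(e/\lambda)$. A block has at most $e^{H(\lambda)n}$ subsets of size at most $\lambda n$. Starting from $\lambda_{2t}=1/(2t)$ and going downwards, choose constants $0<\lambda_1<\dots<\lambda_{2t}$ with

$$\sum_{i<j}H(2\lambda_i)\le\eta\lambda_j/20\qquad(1\le j\le2t). \tag{6}$$

For $j\le t$, set $k_j=\lambda_jn$ and $K_j=\lambda_{t+j}n$. Write $T=T_\eta$ and $\xi=e^{-\eta K_1/2}$. Define

$$\Lambda_0(\chi_U)=\begin{cases}e^{-\eta|U|}L(\chi_U)&\text{if }|U\cap B_j|\le K_j\text{ for all }j,\\0&\text{otherwise,}\end{cases}\qquad\Lambda=\Lambda_0\circ T.$$

Cauchy–Schwarz gives $|L(\chi_U)|\le1$. So part 1 of the theorem holds as soon as $\gamma_0\le\lambda_{t+1}$.

**Lemma 2 (Block products).** *Let $q_i$ be a function of the block $B_i$, for each $i$. Fix $j$ and $I\subset[t]\setminus\{j\}$, and suppose that $\|q_i\|_\infty\le1$ for $i\notin I\cup\{j\}$. Then*

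$$\Big|\Lambda_0\Big(\prod_iq_i\Big)\Big|\le\big(\|q_j\|_1+3t\xi\|q_j\|_\infty\big)\prod_{i\in I}\|q_i\|_F .$$

*Proof.* On functions of degree at most $3n$, $\|q\|_L=L(|q|^2)^{1/2}$ is a seminorm, and $|L(qq')|\le\|q\|_L\|q'\|_L$. If $w$ depends on one block, $\deg P\le n$ and $\deg q\le2n$, then

$$\|w\|_L=\|w\|_2,\qquad\|wq\|_L\le\|w\|_\infty\|q\|_L,\qquad\|Pq\|_L\le\|P\|_F\|q\|_L. \tag{7}$$

The first relation is uniformity. The second holds because $\|w\|_\infty^2-|w|^2$ is the square of a function of that block. The third follows from $|\chi_Uq|=|q|$ and the triangle inequality.

Put $\tilde q_i=(Tq_i)^{\le K_i}$. Then $\Lambda_0(\prod q_i)=L(\prod\tilde q_i)$, and any product of distinct $\tilde q_i$ has degree at most $n$. Let $Q$ be the product of the $\tilde q_i$ over $i\notin I\cup\{j\}$. We claim that every function $w$ of $B_j$ satisfies

$$\|wQ\|_L\le\|w\|_2+t\xi\|w\|_\infty. \tag{8}$$

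Insert the factors of $Q$ in increasing order of $i$, and let $Q'$ be the product of those before $\tilde q_i$. Their Fourier coefficients have modulus at most one, so (6) gives $\|Q'\|_F\le e^{\eta K_i/20}$. Moreover $\|Tq_i\|_\infty\le1$ and $\|\tilde q_i-Tq_i\|_2\le e^{-\eta K_i}$. By (7),

$$\|wQ'\tilde q_i\|_L\le\|(Tq_i)\,wQ'\|_L+\|Q'w(\tilde q_i-Tq_i)\|_L\le\|wQ'\|_L+\xi\|w\|_\infty .$$

This proves (8).

Now let $P=\prod_{i\in I}\tilde q_i$, so that $\|P\|_F\le\prod_{i\in I}\|q_i\|_F$. Factor $Tq_j=w'w$ with $|w'|=|w|=|Tq_j|^{1/2}$. By (7) and (8),

$$|L(P\,(Tq_j)\,Q)|\le\|Pw'\|_L\|wQ\|_L\le\|P\|_F\big(\|q_j\|_1+t\xi\|q_j\|_\infty\big).$$

Finally, (8) with $w=1$ gives $\|Q\|_L\le2t$. Hence

$$|L(P(\tilde q_j-Tq_j)Q)|\le2t\,\|P\|_F\|\tilde q_j-Tq_j\|_2\le2t\xi\,\|P\|_F\|q_j\|_\infty.$$

Adding the two bounds proves the lemma. ∎

### 4.2 Proof of Theorem 2

It remains to prove part 2. Let $h$ be a combination of $m\le Z$ block products, with $\|h\|_\infty=1$.

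**Removing the weights.** The factors on $B_j$ span a space of dimension $r_j\le m$. Fix a basis of it, and choose $r_j$ points maximizing the modulus of the determinant of the evaluation matrix. Let $a_j=(a_{j,1},\dots,a_{j,r_j})^\top$ be the Lagrange basis at these points. Cramer's rule gives $|a_{j,i}|\le1$ everywhere. Then

$$h=\sum_\alpha h_\alpha\prod_ja_{j,\alpha_j},$$

where each $h_\alpha$ is a value of $h$, so $|h_\alpha|\le1$. With $u_j=a_ja_j^*/m\preceq\mathrm{Id}$,

$$\Lambda(|h|^2)=m^t\sum_{\alpha,\beta}h_\alpha\overline{h_\beta}\ \Lambda_0\Big(\prod_j(Tu_j)_{\alpha_j\beta_j}\Big). \tag{9}$$

Let $s$ be the largest power of two with $\theta=16s\log_2^2(8s)\le\eta k_1/20$. Then $s=\Omega_{t,\eta}(n/\log^2n)$ and $\xi\le e^{-s}$. Lemma 1 gives $Tu_j=G_j+E_j$ with $G_j=\sum bb^*$. We now modify the products in (9), one factor at a time.

**Discarding the $E_j$.** The matrices $Tu_j$, $G_j$ and $E_j$ lie between $0$ and $\mathrm{Id}$, so their entries are bounded by one. Each entry of $E_j$ has $L^1$-norm at most $3me^{-s}$. Apply Lemma 2 with $I=\emptyset$. Replacing all the $Tu_j$ by $G_j$ changes each value of $\Lambda_0$ in (9) by at most $t(3m+3t)e^{-s}$.

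**Truncating the squares.** Let $S_j=\sum b^{\le k_j}(b^{\le k_j})^*$. Since $\sum\|b\|_2^2\le m$, Lemma 1 and Cauchy–Schwarz show that each entry of $G_j-S_j$ has $L^1$-norm at most $4me^{\theta/2-\eta k_j/10}$.

The diagonal entries of $S_j$ have mean at most one, so all its entries have $L^1$-norm at most one. They also have degree at most $2k_j$. Their $F$-norms, and hence their sup norms, are therefore at most $e^{H(2\lambda_j)n}$.

Replace $G_j$ by $S_j$ for $j=1,\dots,t$ in turn, using Lemma 2 with $I=\{1,\dots,j-1\}$. By (6), step $j$ changes each value of $\Lambda_0$ by at most

$$4me^{\theta/2-\eta k_j/10}\,e^{\eta k_j/20}+6t\xi\,e^{\eta K_1/20}\le(4m+6t)e^{-s}.$$

The last inequality uses $2s\le\theta\le\eta k_1/20$.

**Positivity.** After these replacements, (9) has become $m^t\Lambda_0(S)$, where

$$S=\sum_{\alpha,\beta}h_\alpha\overline{h_\beta}\prod_j(S_j)_{\alpha_j\beta_j}=\sum_{b_1,\dots,b_t}\Big|\sum_\alpha h_\alpha\prod_j\big(b_j^{\le k_j}\big)_{\alpha_j}\Big|^2 .$$

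This is a sum of squares of polynomials of degree at most $n$. Its degree in block $j$ is at most $2k_j\le K_j$. Hence $\Lambda_0(S)=L(TS)\ge0$.

There are at most $m^{2t}$ pairs $(\alpha,\beta)$. Collecting the errors,

$$\Lambda(|h|^2)\ge-16t^2m^{3t+1}e^{-s}.$$

This is at least $-1/Z$ when $\gamma_0$ is small enough and $n$ is large. ∎

## 5 Random cubic polynomials

The model chooses its partition after seeing $f$. We therefore need a pseudo-expectation for every partition.

**Lemma 3.** *For every $\Delta$ there is $\delta>0$ such that, with $n=\lfloor\delta d\rfloor$, the following holds with probability tending to $1$. For every partition of $[d]$ into $t\le3d/n$ blocks of size at most $n$, there is a pseudo-expectation $L$ of order $3n$, uniform on each block, with $L(f)\le-1+120/\Delta$.*

*Proof.* For $A\subset[M]$, let $\partial A$ be the symmetric difference of the triples $V_e$, $e\in A$.

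**Expansion.** We first show that, with probability tending to $1$,

$$|\partial A\setminus B|>|A|/2\qquad\text{whenever }|B|\le n\text{ and }10n\le|A|\le36n. \tag{10}$$

Fix $B$ and $A$, put $a=|A|$, and reveal the $3a$ variables of these triples one at a time. Call a draw *stale* if it lies in $B$ or has appeared before. For large $d$, each draw is stale with conditional probability at most $(n+3a)/(d-2)\le110\delta$.

A variable that appears but is not in $\partial A$ appears at least twice. So if (10) fails, at most $7a/4$ distinct variables appear outside $B$, and at least $5a/4$ draws are stale. This has probability at most $2^{3a}(110\delta)^{5a/4}$.

There are at most $(\Delta d/n)^a$ choices of $A$ and $(ed/n)^{a/10}$ choices of $B$. The union bound for size $a$ is thus $(C\Delta\delta^{3/20})^a$, with $C$ absolute. For small $\delta$ this is at most $2^{-a}$, which proves (10).

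**Removing dependencies inside blocks.** Fix a partition and a block $B$. Consider the sets $A$ with $|A|\le36n$ and $\partial A\subset B$. By (10), all have size below $10n$, so they form a vector space under symmetric difference. Each element of their union belongs to exactly half of them. The union therefore has size below $20n$.

Delete these unions for all blocks, and let $\mathcal E\subset[M]$ be what remains. At most $20nt\le60d$ indices are deleted. No non-empty $A\subset\mathcal E$ with $|A|\le36n$ has $\partial A$ contained in a block. In particular, none has $\partial A=\emptyset$.

**The pseudo-expectation.** As in [3, 12], set $L(\chi_U)=\prod_{e\in A}(-\sigma_e)$ if $U=\partial A$ for some $A\subset\mathcal E$ with $|A|\le12n$. Otherwise set $L(\chi_U)=0$. By the previous paragraph, such an $A$ is unique, $L(1)=1$, and $L$ is uniform on each block.

For sets of size at most $3n$, write $U\sim U'$ if $L(\chi_U\chi_{U'})\ne0$. Suppose $A$ witnesses $U\sim U'$ and $A'$ witnesses $U'\sim U''$. Then $A\triangle A'$ has size at most $24n$ and boundary of size at most $6n$. By (10), its size is below $12n$. So $\sim$ is an equivalence relation, and within a class

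$$L(\chi_U\chi_{U''})=L(\chi_U\chi_{U'})\,L(\chi_{U'}\chi_{U''}).$$

The moment matrix is thus block diagonal, with positive semidefinite blocks of rank one.

Finally, $\sigma_eL(\chi_{V_e})$ equals $-1$ for $e\in\mathcal E$ and is at most $1$ otherwise. Hence $L(f)\le-1+120/\Delta$. ∎

*Proof of Theorem 1.* By multilinearity, the minimum of $f$ is attained on the discrete cube. Hoeffding's inequality gives $\mathbb P(f_\star<-\varepsilon)\le2^de^{-M\varepsilon^2/2}\to0$.

Assume the conclusion of Lemma 3, and let $g$ be a $\delta$-separable model of size $m$. Merge two blocks whenever both have size at most $n/2$. The features remain block products, and we end with $t\le3d/n$ blocks. Since $t$ is bounded, the constants in Theorem 2 can be chosen independently of the partition.

Apply Lemma 3 and Theorem 2 with $\eta=\varepsilon/24$. We obtain a functional with $\Lambda(1)=1$ and

$$\Lambda(f)=e^{-6\eta}L(f)\le-1+\varepsilon/2. \tag{11}$$

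Choose $\gamma$ so that the size bound in Theorem 1 implies $m\le Z^{1/2}$.

Suppose that $\ell=\operatorname{val}(c,g)>-1+\varepsilon$. Then $g\le f-\ell\le2$ pointwise. Replacing $R$ by $(R^*R)^{1/2}$, write $g=\sum_{j\le m}|h_j|^2$. Each $h_j$ is a combination of $m$ block products, and $\|h_j\|_\infty^2\le2$.

Part 1 of Theorem 2 gives $|\Lambda(f-c-g)|\le\|f-c-g\|_F$. With part 2,

$$\Lambda(f)=c+\Lambda(f-c-g)+\Lambda(g)\ge\ell-2m/Z .$$

For large $d$ this contradicts (11). ∎

**Remark 2 (Learning helps at accuracy $1/d$).** Let $y_e=-\sigma_e\prod_{l\in V_e}\cos2\pi z_l$, so that $M(f+1)=\sum_e(1-y_e)$. When $f_\star>-1$, Gaussian elimination finds terms, say $y_1,\dots,y_a$, whose product is minus the square of a monomial. With $Y_i=y_1\cdots y_i$,

$$\sum_{i\le a}(1-y_i)=1-Y_a+\sum_{i=2}^a(1-Y_{i-1})(1-y_i).$$

For a signed product of cosines $P$, we have $2(1-P)=(1-P)^2+(1-P^2)$, and $1-P^2$ telescopes into squares of product functions. So $f+1-1/M$ is a model of polynomial size. Lasserre's hierarchy still returns $-1$ at order $\Omega(d)$ [3, 12]. Theorem 1 therefore cannot come from a lossless conversion of small models into low-degree ones.

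## 6 GloptiNets on arbitrary objectives

The sampling step of GloptiNets needs a bound on the norm of the model. Under such a bound, a simpler argument applies to every objective.

Return to the torus, and let $C_f=\sum_\omega|\omega|_1|\hat f_\omega|$. Let $\Sigma_k$ be the cone of sums of squared moduli of trigonometric polynomials with frequencies $|\omega|_1\le k$. Put $\ell_k(f)=\sup_{c,\,S\in\Sigma_k}\operatorname{val}(c,S)$. This is the semidefinite relaxation of [14].

**Theorem 3 (Dimension-free simulation).** *Let $g=\sum_j|h_j|^2$ and $W=\sum_j\|h_j\|_F^2$. For all $c$, $k$ and $\eta>0$,*

$$\ell_k(f)\ge\operatorname{val}(c,g)-\eta C_f-2We^{-\eta k}.$$

*Proof.* We use random binning, as in [10], on the frequencies. On each axis of $\mathbb Z^d$, cut each gap between consecutive integers independently with probability $1-e^{-\eta}$. This partitions $\mathbb Z^d$ into boxes, and $\omega,\omega'$ share a box with probability $e^{-\eta|\omega-\omega'|_1}$.

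Let $T$ be the Fourier multiplier $e^{-\eta|\omega|_1}$, and let $h_Q$ be the part of $h$ with frequencies in the box $Q$. Then $T|h|^2=\mathbb E\sum_Q|h_Q|^2$.

In each box with $h_Q\neq0$, draw a centre $\omega$ with probability proportional to $|\hat h_\omega|$. Let $h_Q'$ retain the frequencies within distance $k$ of the centre. Shifting the centre to zero shows that $|h'_Q|^2\in\Sigma_k$. Moreover,

$$\mathbb E\sum_Q\big\||h_Q|^2-|h'_Q|^2\big\|_F\le2\,\mathbb E\sum_Q\|h_Q\|_F\|h_Q-h'_Q\|_F=2\!\!\sum_{|\omega-\omega'|_1>k}\!\!|\hat h_\omega\hat h_{\omega'}|\,e^{-\eta|\omega-\omega'|_1}.$$

This is at most $2\|h\|_F^2e^{-\eta k}$. The cone $\Sigma_k$ is closed and convex, so summing over $j$ gives $S\in\Sigma_k$ with $\|Tg-S\|_F\le2We^{-\eta k}$. To finish, write

$$f-c-S=(f-Tf)+T(f-c-g)+(Tg-S)$$

and use $\|f-Tf\|_F\le\eta C_f$. ∎

In a GloptiNet with $m$ anchors and kernel matrix $\mathbf K$, the RKHS norm dominates the $F$-norm. Hence $W\le\operatorname{tr}(R\mathbf KR^\top)\le\sqrt m\,\bar\sigma$, where $\bar\sigma$ is the Hilbert–Schmidt norm of $R\mathbf KR^\top$.

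With $N$ sampled frequencies and confidence at least $1/2$, the algorithm of [2] subtracts an error term of at least $\bar\sigma/\sqrt N$. If that term is at most $\varepsilon$, then $W\le\varepsilon\sqrt{mN}$. Taking $\eta=\varepsilon/(2C_f)$ gives

$$\ell_k(f)\ge\operatorname{val}(c,g)-\varepsilon\qquad\text{for}\qquad k\ge\frac{2C_f}{\varepsilon}\log\big(4\sqrt{mN}\big).$$

## 7 Limitations

Theorem 1 is asymptotic, and the choice (6) makes $\gamma$ very small. It says nothing against the practical value of learned certificates in low dimension or on structured objectives.

The factor $\log^2d$ comes from the growing thresholds in Lemma 1. We do not know whether it is necessary.

All squares must share one partition. This is automatic for product kernels, but it excludes sums of tensor networks built on different trees.

Some restriction on the model is unavoidable, since the single feature $\sqrt{f-f_\star}$ gives an exact certificate. Likewise, the $F$-norm cannot be replaced by the sup norm, for which $g=0$ already suffices.

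## 8 Conclusion

Training the features can make a certificate exponentially shorter at very fine accuracy. At fixed accuracy, on random cubic polynomials, every separable architecture needs nearly exponential size to do better than the zero model. A sum-of-squares certificate that scales on these instances would need a non-separable model, or another way to bound the residual.

## References

1. A. Atserias, T. Hakoniemi. Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs. CCC 2019. arXiv:1811.01351.
2. G. Beugnot, J. Mairal, A. Rudi. GloptiNets: scalable non-convex optimization with certificates. NeurIPS 2023. arXiv:2306.14932.
3. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.
4. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
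5. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
6. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.
7. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
8. M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
9. U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. NeurIPS 2020.
10. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
11. A. Rudi, U. Marteau-Ferey, F. Bach. Finding global minima via kernel approximations. Preprint, 2020.
12. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.
13. D. Sokolov. (Semi)algebraic proofs over $\{\pm1\}$ variables. STOC 2020.
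14. B. Woodworth, F. Bach, A. Rudi. Non-convex optimization with certificates and fast rates through kernel sums of squares. COLT 2022. arXiv:2204.04970.

## A Extensions

**Corollary 1.** *After decreasing $\gamma$, Theorem 1 holds for each of the following, with $2\le m\le\exp(\gamma d/\log^2d)$.*

*(a) Tensor networks. The model is a sum of $m$ squares $|h_j|^2$. For some binary tree with leaves $[d]$, each $h_j$ has rank at most $m$ across the cut defined by each internal node. This includes tensor trains in any common variable order.*

*(b) Domain splitting, as proposed in [2, Appendix A.2]. The cube $[-1,1]^d$ is tiled by at most $m$ boxes with non-empty interiors. Each box has a certificate (1) in its own Chebyshev coordinates, with a $\delta$-separable model of size $m$ over a common partition. The value is the smallest of these bounds.*

*(c) Neural networks. The model is a sum of $m$ squares of functions $\sum_{i\le m}\alpha_i\psi(w_i\cdot x+\beta_i)$. The activation $\psi$ is $1$-Lipschitz with $|\psi(0)|\le1$, and all parameters are real with modulus at most $m$.*

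*Proof.* **(a)** Repeatedly choose a lowest node with at least $n/2$ unassigned leaves, and make those leaves a block. Any remaining leaves form a last block, attached to the root. There are $t\le3d/n$ blocks, each of size at most $n$.

The complement of a block is the disjoint union of the complement of its node and some previously chosen nodes. Rank across a cut is invariant under complement and submultiplicative under disjoint union. So $h_j$ has rank at most $m^t$ across each block, and it is a combination of at most $m^{t^2}$ block products. Apply Theorem 1 with size $m^{t^2+1}$.

**(b)** Take $\Lambda$ as in (11), and suppose the value $\ell$ exceeds $-1+\varepsilon$. The boxes partition $\{\pm1\}^d$ into subcubes $C$, whose indicators are product functions. On $C$, the Chebyshev polynomials of its box restrict to signed characters in the free coordinates. Hence, on $C$,

$$f-\ell=\sum_{j\le m}|h_j|^2+\nu_0+\sum_{U\ne\emptyset}\nu_U\frac{(1\pm\chi_U)^2}{2},\qquad\nu_0,\nu_U\ge0 .$$

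Since $f-\ell\le2$, we have $|h_j|^2\le2$ on $C$. Averaging over $C$ also gives $\nu_0+\sum\nu_U\le2$.

Multiply the identity by the indicator of $C$, apply Theorem 2 to each square, and sum over the boxes. This yields $\Lambda(f)-\ell\ge-m(2m+4)/Z$, which contradicts (11) when $m\le Z^{1/3}$ and $d$ is large.

**(c)** Fix any partition allowed in Lemma 3, and take $\Lambda$ as in (11). The arguments of $\psi$ lie in $[-A,A]$, with $A=(d+1)m$. By reflection, $\psi$ extends from this interval to a $4A$-periodic $1$-Lipschitz function. Its Fourier coefficients have $\ell_1$-norm $O(A)$, by Cauchy–Schwarz and Parseval's identity for the derivative.

Each network is therefore $h=W\,\mathbb Ep$, where $p$ is a random product function of modulus one and $W=O(dm^3)$. Let $h_N$ be the average of $N=\lfloor Z\rfloor$ independent copies of $Wp$. Then $\|h_N\|_\infty\le W$ and

$$\mathbb E|h_N|^2=(1-1/N)|h|^2+W^2/N .$$

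Theorem 2, applied to $h_N$, gives $\Lambda(|h|^2)\ge-O(W^2/Z)$. Thus $\Lambda(g)\ge-O(d^2m^7/Z)$, which tends to zero when $m\le Z^{1/10}$. As in the proof of Theorem 1, $\operatorname{val}(c,g)\le\Lambda(f)-\Lambda(g)\le-1+\varepsilon$ for large $d$. ∎
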